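\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Capacity Region per Unit Energy of the Thermal-Noise Lossy Bosonic Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power-limited optical and microwave links are judged by the information that they carry per photon. We determine the capacity region per unit energy of the $K$-sender lossy bosonic multiple access channel with a single-mode receiver, known phases, and nonzero thermal noise, allowing arbitrary codeword states and measurements. The region is a union of $K!$ boxes, one for each ordering of the senders. A sender of transmissivity $\tau$, preceded by senders of total transmissivity $h$, obtains up to $\frac{\tau}{1-h}\log\left(1+\frac{1-h}{N}\right)$ nats per photon, where $N$ is the received thermal photon number. Laser pulses, number-squeezed helper states, and photon counting approach every corner as the photon budgets become small and widely separated. We also determine the region for Gaussian-state codes. For $K\ge2$ it is strictly smaller, by a factor that is unbounded over channels. Contrary to an earlier conclusion, coherent states are not capacity-achieving at low photon number under block-average constraints, even when two budgets vanish at a fixed ratio. The exact rates at a fixed ratio remain open.
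\end{abstract}

\section{Introduction}

When several transmitters share a receiver and power is scarcer than bandwidth, the figure of merit is the information that each conveys per unit of energy. The simultaneously attainable values form Verd\'u's capacity region per unit cost \cite{verdu90}. For the classical Gaussian multiple access channel (MAC) this region is a box: each sender has the efficiency that it would have alone, and the others cannot improve it \cite{verdu90,caire04}. In the bosonic MAC, which describes the same link quantum-mechanically, the other senders matter because part of the receiver's quantum noise enters through their ports.

Building on Winter's coding theorem \cite{winter01}, Yen and Shapiro \cite{yen05} found the coherent-state region and the sum capacity of the beamsplitter MAC, and showed that squeezing enlarges the region. Shi and Zhuang \cite{shi21} extended the bounds to noisy channels. Anderson and Bash \cite{anderson22} studied the thermal-noise lossy MAC with Gaussian inputs. They found that squeezing can raise an individual rate at finite power, and concluded that coherent states achieve capacity as the photon numbers vanish. They left open what non-Gaussian states can achieve, why nonclassical light at one transmitter helps another, and which realizable receivers are optimal at low power. For a sender of transmissivity $\tau_k$ and $N$ received thermal photons, the coherent-state rate and the individual outer bound in \cite{shi21,anderson22} amount to $\tau_k\log(1+1/N)$ and $(\sum_j\tau_j)\log(1+1/N)$ nats per photon.

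We determine the capacity region per unit energy in the model of \cite{anderson22}, which has a single-mode receiver and known phases, for any number of senders, all transmissivities, and all $N>0$ (Theorem~\ref{thm:main}). With two or more senders the region is not convex, and neither of the two values above is a sender's best efficiency. When the budgets are small and widely separated, we obtain the ordinary capacity region to within a factor $1\pm\delta$ (Theorem~\ref{thm:budgets}). The receiver only counts photons in each mode. It follows that coherent states are suboptimal at low power under block-average constraints, even for comparable budgets (Corollary~\ref{cor:two}). Finally, we find the region per unit energy for Gaussian states, and show that non-Gaussian states are necessary when $K\ge2$ (Theorem~\ref{thm:gauss}).

The mechanism is simple. A helper sends a bright field whose phase is well defined and whose photon number has a hard upper limit. Constructive interference with this field draws a weaker sender's pulse into the receiver's port. Without the pulse, conservation of photon number prevents the helper's light from producing a count above its limit, so only thermal photons can cause a false alarm.

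The closest earlier work is of two kinds. Point-to-point quantum capacities per unit cost were developed in \cite{jarzyna17,ding19}, and \cite{jarzyna17} observed that squeezed noise increases them. A sender who only prepares a fixed state is a passive helper in the sense of \cite{karumanchi16,oskouei21}, and Fock and grid states of such a helper are known to enable quantum communication at high loss \cite{lami20,wang24}. Our helper state is the sine state of phase estimation \cite{summy90}, shifted to large photon number. It resembles the number-squeezed states of \cite{kitagawa86}. Our converses refine the nonphysical-receiver argument of \cite{yen05}, and use the entropy theorems of \cite{giovannetti14,giovannetti15} and, for Gaussian codes only, \cite{adesso26}.

Section~\ref{sec:prelim} defines the model and states the results that we use. Section~\ref{sec:main} derives the regions, and Section~\ref{sec:disc} discusses them. Calculations are collected in the Appendix.

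\section{Preliminaries}\label{sec:prelim}

\subsection{Thermal-Noise Bosonic MAC}

Sender $k\in[K]=\{1,\dots,K\}$ controls mode $\hat a_k$. In each channel use the receiver, Charlie, obtains
\begin{align}
\hat c=\sum_{k=1}^K\sqrt{\tau_k}\,\hat a_k+\sqrt{\tau_E}\,\hat e, \label{eq:model}
\end{align}
where $\hat e$ is a fresh thermal mode with mean photon number $\bar n_T$. We assume throughout that
\begin{align}
\tau_k>0,\quad \tau_E=1-\sum_k\tau_k>0,\quad N=\tau_E\bar n_T>0. \label{eq:assume}
\end{align}
As in \cite{anderson22}, the phase shifts are known and set to zero, and the senders are synchronized. For two senders, Alice and Bob, the parameters of \cite{anderson22} give $\tau_A=\eta_1\eta_2$, $\tau_B=(1-\eta_1)\eta_2$, and $N=(1-\eta_2)\bar n_T$. For $J\subseteq[K]$ we write $\tau(J)=\sum_{k\in J}\tau_k$ and $J^c=[K]\setminus J$. Logarithms are natural.

In a code of length $n$, sender $k$ maps an independent, uniform message $W_k\in\{1,\dots,\lceil e^{nR_k}\rceil\}$ to an arbitrary $n$-mode state. Its total mean photon number, averaged over $W_k$, is at most $n\bar n_k$. There is no feedback and no entanglement between parties. Charlie may measure his $n$ modes jointly. The capacity region $\mathcal C(\bar{\bm n})$ is the closure of the set of rate tuples $\bm R$ achievable with vanishing average error probability.

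\subsection{Capacity Region per Unit Energy}

Following \cite{verdu90}, the capacity region per unit energy is
\begin{align}
\mathcal E=\operatorname{cl}\bigcup_{\bar{\bm n}\in(0,\infty)^K}
\left\{\left(\tfrac{R_1}{\bar n_1},\dots,\tfrac{R_K}{\bar n_K}\right):\bm R\in\mathcal C(\bar{\bm n})\right\}.
\end{align}
Its coordinates are in nats per transmitted photon. We define $\mathcal E_{\rm G}$ in the same way when all codewords are Gaussian states, possibly mixed and entangled across channel uses. We define $\mathcal E_{\rm cl}$ when all codewords are mixtures of coherent states. The receiver is unrestricted in all three cases.

For an ordering $\pi$ of the senders, let $h_k^\pi$ be the total transmissivity of those who precede $k$. For a function $f:[0,1)\to(0,\infty)$, put
\begin{align}
\mathcal U(f)=\bigcup_{\pi}\ \prod_{k=1}^K\left[0,\ \tau_k f(h_k^\pi)\right].
\end{align}

\subsection{Point-to-Point Gaussian Channels}

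Let $g(x)=(1+x)\log(1+x)-x\log x$. This function is concave, with $g'(x)=\log(1+1/x)$. An $n$-mode state with total mean photon number at most $nx$ has entropy at most $ng(x)$.

We normalize covariance matrices so that the vacuum has $\bm V=\bm I$. A zero-mean single-mode Gaussian state then has $(\tr\bm V-2)/4$ photons on average and entropy \cite{weedbrook12}
\begin{align}
S_{\rm G}(\bm V)=g\left(\tfrac12\left(\sqrt{\det\bm V}-1\right)\right).
\end{align}

\begin{fact}[\cite{giovannetti14,giovannetti15}]\label{fact:moe}
Consider the channel $\hat a\mapsto\sqrt t\,\hat a+\sqrt{1-t}\,\hat e$, and let $N'=(1-t)\bar n_T$. For every finite-energy input to $n$ uses, the output entropy is at least $ng(N')$. The capacity at mean photon number $x$ is $g(tx+N')-g(N')$, and coherent states achieve it.
\end{fact}

For a single-mode Gaussian channel $\Phi$, let $\chi_{\rm G}(\Phi,x)$ be the largest Holevo information of an ensemble that applies Gaussian-distributed displacements to one Gaussian state and has mean photon number at most $x$. The next result is used only in Theorem~\ref{thm:gauss}.

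\begin{fact}[{\cite[Cor.~3]{adesso26}}]\label{fact:alg}
Let $\Phi_1,\dots,\Phi_n$ be single-mode Gaussian channels. Each $\chi_{\rm G}(\Phi_i,\cdot)$ is concave. The largest Holevo information of $\Phi_1\otimes\dots\otimes\Phi_n$, over all ensembles with total mean photon number at most $E$, is the maximum of $\sum_i\chi_{\rm G}(\Phi_i,x_i)$ over $x_i\ge0$ with $\sum_ix_i\le E$.
\end{fact}

\section{Thermal-Noise Lossy Bosonic MAC Capacity per Unit Energy}\label{sec:main}

For $0\le h<1$, define
\begin{align}
\phi(h)=\frac{1}{1-h}\log\left(1+\frac{1-h}{N}\right). \label{eq:phi}
\end{align}
Since $\phi(h)=\int_0^1(N+(1-h)y)^{-1}\,\mathrm dy$, it is strictly increasing.

\begin{theorem}\label{thm:main}
For every channel \eqref{eq:model} satisfying \eqref{eq:assume},
\begin{align}
\mathcal E=\mathcal U(\phi).
\end{align}
\end{theorem}

For two senders the region is L-shaped:
\begin{align}
\mathcal E={}&[0,\tau_A\phi(\tau_B)]\times[0,\tau_B\phi(0)]\notag\\
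&\cup\ [0,\tau_A\phi(0)]\times[0,\tau_B\phi(\tau_A)]. \label{eq:L}
\end{align}
It is non-convex for every $K\ge2$. Indeed, every point of $\mathcal U(\phi)$ has some coordinate $k$ at most $\tau_k\phi(0)$, whereas the midpoint of the corners for an ordering and its reverse has none. We prove the converse in Section~\ref{sec:outer} and achievability in Sections~\ref{sec:code} and~\ref{sec:asym}.

\subsection{Outer Bounds}\label{sec:outer}

For nonempty $J\subseteq[K]$, let $h=\tau(J^c)$ and $N_h=N/(1-h)$. Define the modes
\begin{align}
\hat a_J=\sum_{k\in J}\sqrt{\frac{\tau_k}{\tau(J)}}\,\hat a_k,\qquad
\hat f=\frac{\sqrt{\tau(J)}\,\hat a_J+\sqrt{\tau_E}\,\hat e}{\sqrt{1-h}}. \label{eq:f}
\end{align}
The map from $\hat a_J$ to $\hat f$ is the channel of Fact~\ref{fact:moe} with $N'=N_h$, and
\begin{align}
\hat c=\sqrt{1-h}\,\hat f+\sum_{j\in J^c}\sqrt{\tau_j}\,\hat a_j. \label{eq:split}
\end{align}
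Thus the senders outside $J$ may be mixed in after the thermal noise. This ordering makes the following bound tighter than the individual bounds in \cite{shi21,anderson22}.

\begin{lemma}\label{lem:outer}
If $\bm R\in\mathcal C(\bar{\bm n})$, $J\ne\emptyset$, and $h=\tau(J^c)$, then
\begin{align}
\sum_{k\in J}R_k&\le g\left(N_h+\frac{\sum_{k\in J}\tau_k\bar n_k}{1-h}\right)-g(N_h)\label{eq:outer1}\\
&\le\phi(h)\sum_{k\in J}\tau_k\bar n_k. \label{eq:outer2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $C^n$ and $F^n$ denote the $n$ copies of $\hat c$ and $\hat f$. The modes of the senders in $J^c$ are independent of $(W_J,F^n)$. By \eqref{eq:split}, $C^n$ is therefore obtained from $F^n$ through a channel that does not depend on $W_J$. Fano's inequality, the Holevo bound, and data processing give
\begin{align}
n\sum_{k\in J}R_k-o(n)\le I(W_J;C^n)\le S(F^n)-S(F^n|W_J).\notag
\end{align}
Fact~\ref{fact:moe} gives $S(F^n|W_J)\ge ng(N_h)$.

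To bound $S(F^n)$, displace each sender's average state to zero mean. This does not change $S(F^n)$ or increase any photon number. The senders are independent, so the cross terms in $\langle\hat f^\dagger\hat f\rangle$ now vanish. Hence $F^n$ has on average at most $N_h+\sum_{k\in J}\tau_k\bar n_k/(1-h)$ photons per mode, which proves \eqref{eq:outer1}. Concavity of $g$ gives \eqref{eq:outer2}, because $g'(N_h)=(1-h)\phi(h)$.
\end{IEEEproof}

\begin{lemma}\label{lem:peel}
Let $\bm R\ge0$ and $\bar{\bm n}>0$. Suppose that
\begin{align}
\sum_{k\in J}R_k\le f(\tau(J^c))\sum_{k\in J}\tau_k\bar n_k
\end{align}
for every nonempty $J$. Then $(R_k/\bar n_k)_{k}\in\mathcal U(f)$.
\end{lemma}
\begin{IEEEproof}
Every nonempty $J$ contains a sender $k$ with $R_k\le f(\tau(J^c))\tau_k\bar n_k$. Start with $J=[K]$, place such a sender next in the ordering, remove it from $J$, and repeat. At each step $J^c$ is exactly the set of predecessors of the chosen sender.
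\end{IEEEproof}

Since $\mathcal U(\phi)$ is closed, Lemmas~\ref{lem:outer} and~\ref{lem:peel} give $\mathcal E\subseteq\mathcal U(\phi)$.

\subsection{Number-Squeezed Helper Code}\label{sec:code}

We need a state whose squared mean field is nearly as large as its largest possible photon number.

\begin{lemma}\label{lem:state}
For every real $m\ge1$ there is a single-mode state $|\psi_m\rangle$ with no Fock component above $m+6m^{1/3}$, for which $\langle\psi_m|\hat a|\psi_m\rangle$ is real and at least $\sqrt m$.
\end{lemma}
\begin{IEEEproof}
Let $d=\lceil4m^{1/3}\rceil$ and $\ell=\lceil m/\cos^2(\pi/d)\rceil$. Put
\begin{align}
|\psi_m\rangle=\sum_{j=1}^{d-1}u_j|\ell+j\rangle,\qquad u_j=\sqrt{\frac2d}\,\sin\frac{\pi j}{d}.
\end{align}
We have $\sum_ju_j^2=1$, $u_0=u_d=0$, and $u_{j-1}+u_{j+1}=2\cos(\pi/d)u_j$. Hence $\sum_{j=1}^{d-1}u_ju_{j+1}=\cos(\pi/d)$, and
\begin{align}
\langle\hat a\rangle=\sum_{j=1}^{d-1}u_ju_{j+1}\sqrt{\ell+j+1}\ge\sqrt\ell\cos\frac\pi d\ge\sqrt m.\notag
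\end{align}
Since $d\ge4$, convexity gives $\tan(\pi/d)\le4/d$. The largest photon number is thus
$\ell+d-1\le m+16m/d^2+d\le m+6m^{1/3}$.
\end{IEEEproof}

The next lemma is the main step. Its rates and photon numbers are per mode of the entire block.

\begin{lemma}\label{lem:code}
There is a constant $C_0$, depending only on the channel, with the following property. Let $0<\delta<1$, $\Lambda_0=\exp(C_0\delta^{-3/2})$, and $0<x\le1/\Lambda_0$. Let $k$ be a sender and $T\subseteq[K]\setminus\{k\}$ a set of helpers. Then $k$ can achieve the rate
\begin{align}
(1-\delta)\,\tau_k\phi(\tau(T))\,x
\end{align}
with at most $x$ photons per mode. The code occupies a fraction at most $\Lambda_0x$ of the modes. Each helper sends a fixed state with at most $\Lambda_0x$ photons per mode, and the remaining senders send vacuum. Charlie only counts the photons in each mode.
\end{lemma}
\begin{IEEEproof}
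Let $h=\tau(T)$ and $\beta=\log(1+1/N_h)=(1-h)\phi(h)$. Let $s$ be a large parameter, with $\tau_js\ge1$ for all $j$. Implied constants depend only on the channel.

\emph{Step 1: Signals.} In every occupied mode, helper $j$ sends $|\psi_{\tau_js}\rangle$. Sender $k$ sends either vacuum (input 0) or a coherent state (input 1) of amplitude
\begin{align}
\alpha=(1-h)\sqrt{s/\tau_k}.
\end{align}
Let $Y$ be Charlie's count, and let subscripts on $\mathbb P$ and $\mathbb E$ denote the input. Under input 1, $\langle\hat c\rangle\ge h\sqrt s+(1-h)\sqrt s=\sqrt s$. Therefore
\begin{align}
\mathbb E_1Y\ge|\langle\hat c\rangle|^2\ge s. \label{eq:mean}
\end{align}
By Lemma~\ref{lem:state}, the helpers' total photon number never exceeds
\begin{align}
M=hs+6Ks^{1/3}.
\end{align}

\emph{Step 2: Conservation of photon number.} Use \eqref{eq:split} with $J^c=T$. Its coefficients form a unit vector. Completing this vector to a unitary matrix gives modes $\hat d_i$ such that
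\begin{align}
\hat c^\dagger\hat c+\sum_i\hat d_i^\dagger\hat d_i=\hat f^\dagger\hat f+\sum_{j\in T}\hat a_j^\dagger\hat a_j.
\end{align}
Each side is a sum of commuting nonnegative operators. Let $Z$ have the photon-number distribution of $\hat f$. Comparing both $Y$ and $Z+M$ with the total photon number gives
\begin{align}
\mathbb E\,v(Y)\le\mathbb E\,v(Z+M) \label{eq:dom}
\end{align}
for every nondecreasing $v\ge0$ and for either input.

Under input 0, $\hat f$ is thermal with mean $N_h$, so $\mathbb P_0(Z\ge z)\le e^{-\beta z}$ for all real $z$. Hence
\begin{align}
\mathbb P_0(Y\ge y)\le e^{-\beta(y-M)}\quad\text{for all }y. \label{eq:tail}
\end{align}

\emph{Step 3: Truncation.} Let $L=\lceil2s\rceil$ and $Y'=\min(Y,L)$. Under input 1, $\hat f$ is the same thermal state displaced by $\sqrt{(1-h)s}$. Then $Z$ has mean $\mu=(1-h)s+N_h$ and variance
\begin{align}
\sigma^2=(1-h)s(2N_h+1)+N_h(N_h+1).\notag
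\end{align}
For large $s$ we have $L-M-\mu\ge s/2$. Using \eqref{eq:dom} and $(z-b)_+\le z^2/(4b)$ for $b>0$,
\begin{align}
\mathbb E_1(Y-L)_+\le\mathbb E_1\left(Z-\mu-\tfrac s2\right)_+\le\frac{\sigma^2}{2s}=O(1).\notag
\end{align}
Together with \eqref{eq:mean}, this yields
\begin{align}
\mathbb E_1Y'-M\ge(1-h)s-O(s^{1/3}). \label{eq:excess}
\end{align}

\emph{Step 4: Mutual information.} The map from the binary input to $Y'$ is a discrete memoryless channel. Denote its output laws by $P_0$ and $P_1$. Use input 1 with probability $p=e^{-\beta L}$, and let $\bar P=(1-p)P_0+pP_1$. By \eqref{eq:tail},
\begin{align}
\sum_{y=0}^L\bar P(y)e^{\beta(y-M)}\le(L+1)+pe^{\beta L}=L+2.
\end{align}
The mutual information $I$ is at least $pD(P_1\|\bar P)$. Apply the variational inequality $D(P\|Q)\ge\mathbb E_Pv-\log\mathbb E_Qe^v$ with $v(y)=\beta(y-M)$. By \eqref{eq:excess},
\begin{align}
I/p&\ge\beta(\mathbb E_1Y'-M)-\log(L+2)\notag\\
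&\ge\beta(1-h)s-O(s^{1/3}).
\end{align}
Since $\beta(1-h)s=\tau_k\phi(h)\alpha^2$, we obtain
\begin{align}
\frac{I}{p\alpha^2}\ge\tau_k\phi(h)\left(1-O(s^{-2/3})\right). \label{eq:eff}
\end{align}

\emph{Step 5: Resources.} Take $s=C_1\delta^{-3/2}$, with $C_1$ large enough that the preceding steps apply and \eqref{eq:eff} exceeds $(1-\delta)\tau_k\phi(h)$. By the classical coding theorem with input cost \cite[Sec.~3.3]{elgamal11}, every rate below $I$ per occupied mode is achievable with at most $p\alpha^2$ photons per occupied mode. Occupying a fraction $x/(p\alpha^2)$ of the modes gives the claimed rate and cost for sender $k$.

Each helper spends at most $7s$ photons per occupied mode. For a suitable $C_0$,
\begin{align}
\frac1{p\alpha^2}\le\frac{7s}{p\alpha^2}=\frac{7\tau_ke^{\beta L}}{(1-h)^2}\le\exp(C_0\delta^{-3/2}),
\end{align}
which bounds both the occupied fraction and the helpers' cost. There are finitely many pairs $(k,T)$, so one $C_0$ serves for all.
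\end{IEEEproof}

\subsection{Asymptotics of Photon-Number Constraints}\label{sec:asym}

Helping a much weaker sender takes a negligible part of a helper's budget. Hence every sender can help all the weaker ones while keeping nearly its full rate.

\begin{theorem}\label{thm:budgets}
For every channel \eqref{eq:model} satisfying \eqref{eq:assume} there is a constant $C$ with the following property. Let $0<\delta<1$ and $\Lambda=\exp(C\delta^{-3/2})$. Suppose that $0<\bar n_1\le1/\Lambda$ and $0<\bar n_{k+1}\le\bar n_k/\Lambda$ for $k<K$. Then
\begin{align}
(1-\delta)\mathcal B\subseteq\mathcal C(\bar{\bm n})\subseteq(1+\delta)\mathcal B,
\end{align}
where $\mathcal B=\prod_k[0,\tau_k\phi(h_k)\bar n_k]$ and $h_k=\sum_{j<k}\tau_j$. The inner bound is achieved by photon counting.
\end{theorem}
\begin{IEEEproof}
Let $\Lambda_0$ be given by Lemma~\ref{lem:code} for $\delta/2$. Choose $C$, independently of $\delta$, so that $\Lambda\ge2K\Lambda_0/\delta$ and $\Lambda\ge1/(\delta\min_k\tau_k)$.

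For each $k$, apply Lemma~\ref{lem:code} with $T=\{1,\dots,k-1\}$ and $x=(1-\delta/2)\bar n_k$. The $K$ codes occupy a total fraction at most $K\Lambda_0/\Lambda\le1$ of the modes, so we place them on disjoint modes and decode them separately. On helping, sender $j$ spends at most
\begin{align}
\Lambda_0\sum_{k>j}\bar n_k\le K\Lambda_0\bar n_j/\Lambda\le\delta\bar n_j/2\notag
\end{align}
photons per mode, so its budget is met. The rate of sender $k$ is $(1-\delta/2)^2\tau_k\phi(h_k)\bar n_k$, which gives the inner bound.

For the outer bound, Lemma~\ref{lem:outer} with $J=\{k,\dots,K\}$ gives
\begin{align}
R_k\le\phi(h_k)\left(\tau_k\bar n_k+\bar n_k/\Lambda\right)\le(1+\delta)\tau_k\phi(h_k)\bar n_k.\notag
\end{align}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have shown that $\mathcal E\subseteq\mathcal U(\phi)$. Conversely, relabel the senders according to any ordering and let $\delta\to0$ in Theorem~\ref{thm:budgets}. Since $\mathcal E$ is closed, it contains the box of that ordering.
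\end{IEEEproof}

We now revisit the low-power limits of \cite[Lemma~2]{anderson22}. For $K=2$, let $R_A^*$ be Alice's largest rate in $\mathcal C(\bar n_A,\bar n_B)$. Let $C_A=g(\tau_A\bar n_A+N)-g(N)$ be her coherent-state rate, and define $C_B$ likewise.

\begin{corollary}\label{cor:two}
Let $K=2$ and assume \eqref{eq:assume}.

(i) For every fixed $\bar n_B>0$,
\begin{align}
\lim_{\bar n_A\to0}\frac{R_A^*}{C_A}=\frac{\phi(\tau_B)}{\phi(0)}>1.
\end{align}
Alice can attain this limit while Bob's rate tends to $C_B$.

(ii) If $\bar n_A=a\bar n$ and $\bar n_B=b\bar n$ with fixed $a,b>0$, then $\liminf_{\bar n\to0}R_A^*/C_A>1$.
\end{corollary}
\begin{IEEEproof}
In both cases $C_A=(1-o(1))\tau_A\phi(0)\bar n_A$.

\emph{Case (i).} Lemma~\ref{lem:outer} gives $R_A^*\le\tau_A\phi(\tau_B)\bar n_A$. For fixed $\delta$, Lemma~\ref{lem:code} with $x=\bar n_A$ attains $1-\delta$ times this bound. It uses a fraction $O(\bar n_A)$ of the modes and of Bob's photons, and Bob uses the rest for a coherent-state code. Now let $\delta\to0$ sufficiently slowly.

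\emph{Case (ii).} Fix $\delta$ with $\phi_1=(1-\delta)\phi(\tau_B)>\phi(0)$, and let $\theta=\min\{1,b/(a\Lambda_0)\}$. Bob can afford the code of Lemma~\ref{lem:code} with $x=\theta\bar n_A$. Alice spends her remaining photons on a coherent-state code in the remaining fraction $1-O(\bar n)$ of the modes. Her total rate is $\tau_A\bar n_A[\theta\phi_1+(1-\theta)\phi(0)-o(1)]$.
\end{IEEEproof}

The corresponding limits in \cite{anderson22} equal one. They are computed for Gaussian encodings that use the same squeezing in every mode. Corollary~\ref{cor:two} shows that they do not extend to the capacity region, where the senders may concentrate their photons on a common small set of modes.

\subsection{Gaussian and Classical Inputs}

For $0\le h<1$ and $r\ge0$, define
\begin{align}
V_\pm&=2N+1-h+he^{\pm2r},\qquad\nu=\sqrt{V_+V_-},\\
G(h,r)&=\frac{\nu}{V_-}\log\frac{\nu+1}{\nu-1},\qquad\gamma(h)=\sup_{r\ge0}G(h,r).
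\end{align}
Here $\diag(V_+,V_-)$ is Charlie's covariance matrix when helpers of total transmissivity $h$ send squeezed vacuum with parameter $r$ and all others send vacuum. Note that $\gamma(0)=\phi(0)$.

\begin{theorem}\label{thm:gauss}
For every channel \eqref{eq:model} satisfying \eqref{eq:assume},
\begin{align}
\mathcal E_{\rm G}=\mathcal U(\gamma),\qquad\mathcal E_{\rm cl}=\prod_k[0,\tau_k\phi(0)].
\end{align}
For $0<h<1$ we have $\phi(0)<\gamma(h)<\phi(h)$ and
\begin{align}
\lim_{N\to0}\frac{\gamma(h)}{\phi(0)}=1,\qquad\lim_{N\to0}\frac{\phi(h)}{\phi(0)}=\frac1{1-h}. \label{eq:lownoise}
\end{align}
In particular, $\mathcal E_{\rm cl}\subsetneq\mathcal E_{\rm G}\subsetneq\mathcal E$ whenever $K\ge2$.
\end{theorem}
\begin{IEEEproof}
Let $\Phi_r$ be the single-mode channel from an input of transmissivity $t$ to Charlie when the helpers send squeezed vacuum with parameter $r$. It acts on covariance matrices by $\bm V\mapsto t(\bm V-\bm I)+\diag(V_+,V_-)$. Appendix~\ref{app:slope} shows that
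\begin{align}
\chi_{\rm G}(\Phi_r,x)\le t\,G(h,r)\,x, \label{eq:slope}
\end{align}
and that coherent states attain this bound to first order as $x\to0$.

\emph{Gaussian converse.} By Lemma~\ref{lem:peel}, it suffices to prove \eqref{eq:outer2} with $\gamma$ in place of $\phi$. For $J=[K]$ this is Lemma~\ref{lem:outer}. Otherwise let $h=\tau(J^c)$, $t=\tau(J)$, and $\hat b=\hat a_{J^c}$, so that
\begin{align}
\hat c=\sqrt t\,\hat a_J+\sqrt h\,\hat b+\sqrt{\tau_E}\,\hat e. \label{eq:three}
\end{align}
As in Lemma~\ref{lem:outer}, we may center the average states of the senders in $J$. The $n$ modes $\hat a_J$ then have total mean photon number at most $E=n\sum_{k\in J}\tau_k\bar n_k/t$. Independence of the messages gives $I(W_J;C^n)\le I(W_J;C^n|W_{J^c})$.

Fix the value of $W_{J^c}$. The $n$ modes $\hat b$ are then in a Gaussian state. By Williamson's theorem, this is a pure zero-mean Gaussian state with a random displacement. The displacement can be applied at the output instead, so removing it does not decrease the Holevo information. By the Bloch--Messiah decomposition \cite{weedbrook12}, a passive $n$-mode transformation turns the pure state into a product of squeezed vacua with parameters $r_1,\dots,r_n\ge0$. Apply the same transformation to $\hat a_J$, $\hat e$, and $\hat c$. This preserves \eqref{eq:three}, the thermal state, the input energy, and the Holevo information.

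The channel from $\hat a_J$ to $\hat c$ is now $\Phi_{r_1}\otimes\dots\otimes\Phi_{r_n}$. Fact~\ref{fact:alg} and \eqref{eq:slope} bound its Holevo information by $t\gamma(h)E=n\gamma(h)\sum_{k\in J}\tau_k\bar n_k$. Averaging over $W_{J^c}$ and applying Fano's inequality completes the converse.

\emph{Gaussian achievability.} Given $k$, $T$, and $\delta$, let $h=\tau(T)$ and choose $r$ with $G(h,r)>(1-\delta)\gamma(h)$. The helpers send squeezed vacuum with parameter $r$, and sender $k$ sends sufficiently weak coherent states modulated along the squeezed quadrature. By Appendix~\ref{app:slope} and the coding theorem of \cite{holevo99}, this achieves $(1-\delta)\tau_k\gamma(h)$ nats per photon at a finite cost to the helpers. Thus Lemma~\ref{lem:code} holds for Gaussian codes with $\gamma$ in place of $\phi$, some finite $\Lambda_0$, and a joint measurement. The allocation in the proof of Theorem~\ref{thm:budgets} then gives every box of $\mathcal U(\gamma)$.

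\emph{Classical states.} Here the other senders only add an independent random displacement to the output. Fact~\ref{fact:moe} therefore gives $R_k\le\tau_k\phi(0)\bar n_k$. Lemma~\ref{lem:code} with $T=\emptyset$, used on disjoint modes, attains these efficiencies simultaneously. This agrees with the coherent-state region of \cite{yen05,shi21}.

The inequalities and \eqref{eq:lownoise} are proved in Appendix~\ref{app:compare}. The strict inclusions follow by comparing the largest value of any one coordinate in the three regions.
\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:gauss} give the exact value, per unit energy, of nonclassical light at the transmitters. Consider the channel of \cite[Fig.~3]{anderson22}, where $\tau_A=0.225$, $\tau_B=0.675$, and $N=0.1$. Alice's best efficiency is $0.54$ nats per photon with coherent states, $0.86$ with Gaussian states, and $1.00$ with arbitrary states. Bob can keep $1.62$ nats per photon in each case. The earlier outer bound for Alice is $2.16$. That bound cannot be approached at low power on any channel satisfying \eqref{eq:assume}, since $\tau_A/(1-\tau_B)<\tau_A+\tau_B$. It is \eqref{eq:outer1} that non-Gaussian states reach to first order.

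The difference between Gaussian and non-Gaussian light is pronounced when $N$ is small, as at optical frequencies. By \eqref{eq:lownoise}, the relative benefit of Gaussian squeezing then disappears. A number-squeezed helper still multiplies Alice's efficiency by nearly $1/(1-\tau_B)$, which can be arbitrarily large.

Several questions remain. We have not found the first-order rates at a fixed ratio of budgets, where Corollary~\ref{cor:two} shows only that coherent states fall short. Our code comes within a factor $1-\delta$ of a corner at budget ratios $\exp(O(\delta^{-3/2}))$, and we do not know the least ratio that suffices. The code also relies on a common phase reference. Lastly, its pulses are bright, so it does not directly yield the covert protocols that motivate \cite{anderson22}. An analysis of the covert MAC cannot, however, infer the optimality of coherent states from low mean photon number alone.

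\appendix

\subsection{Evaluation of the Slope in \eqref{eq:slope}}\label{app:slope}

This is the low-power calculation for squeezed noise, cf.~\cite{jarzyna17}. Consider a Gaussian ensemble with mean photon number at most $x$. Let its signal states have covariance $\bm V_0$ and its average state have covariance $\bm V_0+\bm\Delta$, where $\bm\Delta\succeq0$. Then $\tr\bm V_0+\tr\bm\Delta\le2+4x$ and $\det\bm V_0\ge1$. Hence $\tr\bm\Delta\le4x$, and $\bm V_0\to\bm I$ uniformly as $x\to0$.

Put $\bm W_0=\diag(V_+,V_-)$ and $\bm W=\bm W_0+t(\bm V_0-\bm I)$. The Holevo information is $S_{\rm G}(\bm W+t\bm\Delta)-S_{\rm G}(\bm W)$. Since $\nu\ge2N+1>1$, the function $S_{\rm G}$ is smooth near $\bm W_0$, with
\begin{align}
\nabla S_{\rm G}(\bm W_0)=\frac\nu4\log\left(\frac{\nu+1}{\nu-1}\right)\bm W_0^{-1}.
\end{align}
The largest eigenvalue of this matrix is $G(h,r)/4$. By the mean value theorem, the Holevo information is at most $tG(h,r)x(1+o(1))$. The coherent-state ensemble with $\bm V_0=\bm I$ and $\bm\Delta=\diag(0,4x)$ attains this to first order. Finally, $\chi_{\rm G}(\Phi_r,\cdot)$ is concave by Fact~\ref{fact:alg} and vanishes at zero, so \eqref{eq:slope} holds for all $x$.

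\subsection{Comparison of $\gamma$ and $\phi$}\label{app:compare}

Fix $0<h<1$, and put $u=1-h$ and $w=2N+u$. Then $V_\pm=w+he^{\pm2r}$ and
\begin{align}
\nu^2=(2N+1)^2+2wh(\cosh2r-1). \label{eq:nu}
\end{align}

\subsubsection{Proof that $\gamma(h)>\phi(0)$}
We have $G(h,0)=\phi(0)$. At $r=0$ the derivative of $\nu$ vanishes, while that of $V_-$ is $-2h$. Hence $G(h,r)>\phi(0)$ for small $r>0$.

\subsubsection{Proof that $\gamma(h)<\phi(h)$}
Direct integration gives
\begin{align}
G(h,r)&=\int_{-1}^1\frac{\mathrm dy}{V_--y^2/V_+},\\
\phi(h)&=\int_{-1}^1\frac{\mathrm dy}{w-u^2y^2/w}. \label{eq:phiint}
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
\frac1{V_+}=\frac{(u+h)^2}{w+he^{2r}}\le\frac{u^2}{w}+he^{-2r}.
\end{align}
Therefore
\begin{align}
V_--\frac{y^2}{V_+}\ge w-\frac{u^2y^2}{w}+(1-y^2)he^{-2r},
\end{align}
and $G(h,r)<\phi(h)$ for every finite $r$. As $r\to\infty$, $G(h,r)\to2/w$, which is also less than $\phi(h)$ by \eqref{eq:phiint}. Continuity on $[0,\infty]$ gives $\gamma(h)<\phi(h)$.

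\subsubsection{Evaluation of the Limits in \eqref{eq:lownoise}}
The second limit follows from \eqref{eq:phi}. For the first, fix $r_0>0$. If $r\le r_0$, then $\nu/V_-=\sqrt{V_+/V_-}\le e^{2r_0}$ and $\nu\ge2N+1$, so $G(h,r)\le e^{2r_0}\phi(0)$.

If $r>r_0$, then \eqref{eq:nu} gives $\nu\ge\nu_0$, where $\nu_0^2=1+2uh(\cosh2r_0-1)>1$. Since $V_-\ge u$ and $\nu\log\frac{\nu+1}{\nu-1}$ is decreasing,
\begin{align}
G(h,r)\le\frac{\nu_0}{u}\log\frac{\nu_0+1}{\nu_0-1}.
\end{align}
This bound does not depend on $N$, whereas $\phi(0)\to\infty$ as $N\to0$. Hence $\limsup_{N\to0}\gamma(h)/\phi(0)\le e^{2r_0}$. Letting $r_0\to0$ and using $\gamma(h)\ge\phi(0)$ completes the proof.

\end{document}
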